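# Limits of One-Shot Delivery beyond the Intersection Class in Combinatorial Multi-Access Coded Caching with Private Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the coded caching system of Singh, Mahesh and Rajan, in which every user reads a private cache and $r$ of $\Lambda$ access caches. With replication factors $t_a$ and $t_p$, they obtained a coding gain of product form within a restricted *intersection class*. We ask how far such a gain can be extended by uncoded placement and one-shot delivery, with unlimited subpacketization. We assume at least as many files as users, positive integer replication factors, and private caches holding at most half of the data that a user otherwise lacks. Constants depend only on $t_a$.

Put $\Delta=\Lambda-t_a-r\ge1$ and $\epsilon=\Delta/(r+\Delta)$, so that the intersection class is $(t_p+1)\epsilon<1$. When $r$ and $\Delta/\sqrt r$ tend to infinity, we prove that the best one-shot gain over all uncoded placements has the product order $t_pr^{t_a}$ if and only if $t_p\epsilon$ stays bounded. For the placement of Singh et al., the best one-shot gain is $\Theta(r^{t_a}\min\{t_p,1/\epsilon\})$ whenever $t_p\le r$. For $\Delta\ge r$, the two gains only add under the best uncoded placement, up to factors polylogarithmic in $r$. Finally, for $t_a=1$, disjoint access caches, and fixed $r$ and $t_p$, the best one-shot gain tends to exactly $r+t_p+1$ as $\Lambda\to\infty$.

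## I. Introduction

Coded caching, introduced by Maddah-Ali and Niesen [1], reduces peak traffic by storing content near the users. The caches are filled in a *placement phase*. In the *delivery phase*, each coded transmission serves several users, whose number is the coding gain. When there are at least as many files as users, the scheme of [1] is optimal under uncoded placement [2], [3].

Private caches that store each bit $t_p$ times give a gain of $t_p+1$. In the combinatorial multi-access network, access caches that store each bit $t_a$ times give a gain of $\binom{t_a+r}{r}$ [4], [5], which has order $r^{t_a}$ for fixed $t_a$. Users with one shared cache and one private cache were studied in [6]. Singh, Mahesh and Rajan [7] introduced the Combinatorial Multi-Access with Private caches (CMAP) system.

In [8], the same authors gave a CMAP scheme whose transmissions serve $(t_p+1)\binom{t_a+i}{t_a}$ users, where $i$ is the size of the intersection of $t_p+1$ user-index sets. They work in the *intersection class*, where this intersection is never empty. The schemes of [1], [4], [7], [8], and all placement delivery array schemes [9], are *one-shot*: each missing packet is decoded from a single transmission. This raises the question of whether the intersection constraint is peculiar to one construction or limits all such schemes.

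We show that, for fixed $t_a$ and large $r$ with $\Lambda-r\gg\sqrt r$, it limits all of them. No uncoded placement with one-shot delivery keeps the product gain once $t_p$ exceeds the boundary of the intersection class by a growing factor. For the placement of [8], it suffices that $r$ and $\Lambda-r$ both grow. We also determine the order of the optimal one-shot gain over wide ranges outside the class, and its exact limit in one regime.

The lower bounds in [7], [8] are not restricted to one-shot delivery. Section V shows that their index coding method cannot give our bounds. Earlier one-shot converses such as [10], [11] concern limited subpacketization, which we do not assume.

The idea of the proof is as follows. The users in a large XOR share many access caches, so some of them can be predicted from the others. But a bit is placed before the demands are known, so the user who requests it cannot be predicted from the users who store it.

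We use several known ingredients:

- the clique view of one-shot coding [12];
- averaging over demands [2], [3];
- prediction by Bayesian mixtures [13];
- a random-subset argument for set pairs [14];
- averaging over subsamples, as in learning under targeted data poisoning (see [15] and its references).

*Organization of the paper:* Section II gives the model and preliminaries. Section III states the results, and Section IV proves them. Section V compares them with [7], [8].

*Notations:* We write $[n]=\{1,\dots,n\}$, and $\binom Xk$ for the family of $k$-subsets of $X$. A set *avoids* another if the two are disjoint. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ depending only on $t_a$, and $f\asymp g$ if also $g\lesssim f$.

## II. System Model and Preliminaries

### A. System Model

A server has $N$ files $W_1,\dots,W_N$ of $B$ bits each. There are $\Lambda$ access caches of size $M_a$ files, and $K=\binom\Lambda r\le N$ users. User $U\in\binom{[\Lambda]}r$ reads the access caches in $U$, has a private cache of size $M_p$ files, and demands $W_{d_U}$. A scheme has rate $R$ if at most $RB$ broadcast bits satisfy any demand vector without error.

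Throughout,
$$t=t_a=\frac{\Lambda M_a}{N},\qquad p=t_p=\frac{KM_p}{N}$$
are positive integers. We set
$$n=\Lambda-t,\qquad \Delta=n-r,\qquad m=\binom nr,\qquad \epsilon=\frac\Delta n,\qquad \lambda=\ln\frac nr,$$
and assume $\Delta\ge1$ and $p\le m/2$. Note that
$$\epsilon\le\lambda,\qquad \frac1\epsilon\le 2r,\qquad \frac Km=\prod_{i=1}^t\frac{n+i}{\Delta+i}\le\epsilon^{-t}.\tag{1}$$

An *uncoded placement* stores each library bit $b$ in a set $S(b)$ of access caches and in the private caches of a set $\mathcal T(b)$ of users. We call $\mathcal T(b)$ the *list* of $b$. By the memory constraints, the averages of $|S(b)|$ and $|\mathcal T(b)|$ are at most $t$ and $p$. No symmetry is assumed.

**Definition 1.** A delivery is *one-shot* if every user recovers each missing bit of its file from its caches and one broadcast bit. The position of that broadcast bit may depend on the demands, but not on the file contents.

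### B. The Placement and the Scheme of [8]

For a $t$-set $S$, let $\Omega_S=\binom{[\Lambda]\setminus S}{r}$, so that $|\Omega_S|=m$. The *standard placement* [8] divides file $f$ into equal mini-subfiles $W_{f,S,\mathcal T}$, where $S\in\binom{[\Lambda]}t$ and $\mathcal T\in\binom{\Omega_S}p$. Each is stored in the access caches $S$ and has list $\mathcal T$. Uncoded delivery then has rate $m-p$.

By [8, Claim 1], the intersection class is $p\Delta<r$, or equivalently $(p+1)\epsilon<1$.

The delivery of [8] can be described as follows. Give $W_{d_{U_0},S,\{U_1,\dots,U_p\}}$ the label $\{U_0\cup S,\dots,U_p\cup S\}$, and XOR the requested mini-subfiles that have the same label. Put $I=\bigcap_{i=0}^pU_i$. A term with this label is specified by a member of the label and a $t$-set $S'\subseteq S\cup I$. User $U_0$ finds the terms with $S'\ne S$ in its access caches, and the other unwanted terms in its private cache. The number of users served is
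$$(p+1)\binom{t+|I|}{t},\qquad\text{where } |I|\ge r-p\Delta.\tag{2}$$

**Definition 2.** Let $R^*_{\rm os}$ be the infimum of the rates of one-shot schemes, over all uncoded placements and all $B$. Let $R^{\rm std}_{\rm os}$ be the same infimum for the standard placement. The corresponding *gains* are
$$g^*=m/R^*_{\rm os},\qquad g^{\rm std}=m/R^{\rm std}_{\rm os}.$$
Thus $g^{\rm std}\le g^*$, and an upper bound on a gain is a lower bound on the rate.

### C. Two Inequalities

*Negative association* [16]. Let $U$ be a uniformly random $r$-subset of $X$, and let $Y_1,\dots,Y_\sigma\subseteq X$ be disjoint. If each $f_l$ is a nonnegative nondecreasing function of $|U\cap Y_l|$, then $\mathbb E\prod_lf_l\le\prod_l\mathbb Ef_l$.

*Maclaurin's inequality.* If a nonnegative function $\phi$ on a finite set has mean at most 1, then $\prod_{U\in\mathcal A}\phi(U)$ has mean at most 1 over the subsets $\mathcal A$ of any fixed size.

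## III. Main Results

Theorem 1 gives achievable gains, and Theorem 2 gives the converses that locate the threshold. Corollaries 1 and 2 combine them. Theorems 3 and 4 treat networks with many access caches. The assumptions of Section II-A apply throughout.

**Theorem 1 (Achievability).**
$$g^{\rm std}\gtrsim r^t\min\{p,1/\epsilon\}+p\,\epsilon^{-t}.$$

*Proof:* See Section IV-A. ∎

**Theorem 2 (Converse).** The following bounds hold.

(a) $g^*\lesssim p\,r^t$.

(b) $g^{\rm std}\lesssim r^{t-1}\,\dfrac{r+p}{\epsilon}$.

(c) $g^*\lesssim r^{t-1}\left(\dfrac{r+p}{\epsilon}+\dfrac{p\ln(2+\lambda^2r)}{\lambda^2}\right)$.

*Proof:* See Sections IV-D to IV-F. ∎

**Corollary 1 (Threshold).** Fix $t$, and consider a sequence of systems with $r\to\infty$ and $\Delta/\sqrt r\to\infty$. Then $g^*/(pr^t)$ is bounded away from zero if $p\epsilon$ is bounded, and tends to zero if $p\epsilon\to\infty$. For $g^{\rm std}$, the same holds whenever $r,\Delta\to\infty$.

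*Proof:* Theorem 1 covers bounded $p\epsilon$. Since $\ln(2+x)/x$ is decreasing and $\lambda\ge\epsilon$, Theorem 2(c) gives
$$\frac{g^*}{pr^t}\lesssim\frac1{p\epsilon}+\frac1{r\epsilon}+\frac{\ln(2+\epsilon^2r)}{\epsilon^2r}.\tag{3}$$
For $g^{\rm std}$ the last term is absent. Finally, $r\epsilon\ge\frac12\min\{r,\Delta\}$ and $\epsilon^2r\ge\frac14\min\{r,\Delta^2/r\}$. ∎

**Remark 1.** Both $r$ and $\Delta$ must grow for a threshold to exist. Since $r\epsilon\le\min\{r,\Delta\}$, Theorem 1 gives $g^{\rm std}\gtrsim pr^t/\min\{r,\Delta\}^t$ for every $p$.

**Corollary 2 (Optimal order).**

(a) If $p\le r$, then $g^{\rm std}\asymp r^t\min\{p,1/\epsilon\}$.

(b) If $p\le\max\{1/\epsilon,\ \epsilon r/\ln(2+r)\}$, then $g^*\asymp r^t\min\{p,1/\epsilon\}$.

(c) If $t=1$, then $g^{\rm std}\asymp\min\{pr,\ (r+p)/\epsilon\}$ for every $p\le m/2$.

*Proof:* The lower bounds are given by Theorem 1. The upper bounds follow from Theorem 2(a), (b) and from (3). ∎

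**Remark 2.** Let $t=1$ and $\Delta\le r$. The order of $g^{\rm std}$ has three regimes.

- It is $pr$ up to $p=r/\Delta$, the boundary of the intersection class.
- It stays at $r^2/\Delta$ from there until $p=r$.
- It is $pr/\Delta$ afterwards.

Thus enlarging the private caches by a factor of $\Delta$ beyond the intersection class improves this gain by only a constant factor.

**Theorem 3 (Additive gains).** Let $\Delta\ge r$ and $\kappa=\ln\Lambda/\ln(\Lambda/r)$. Then
$$r^t+p\ \lesssim\ g^*\ \lesssim\ \kappa\,r^t+\kappa^{2t}p.$$
Here $\kappa\le1+\log_2r$. If $\Lambda\ge r^{1+\alpha}$ with $\alpha>0$, then $\kappa\le1+1/\alpha$.

*Proof:* The lower bound follows from Theorem 1. For the upper bound, see Section IV-G. ∎

**Theorem 4 (Exact limit).** Let $t=1$. Suppose that every bit is in exactly one access cache, and that the private placement is uncoded but otherwise arbitrary. Then every one-shot delivery satisfies
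$$R\ge\frac{m\,(1-pr^2/n)}{r+p+1}.$$
On the other hand,
$$R^{\rm std}_{\rm os}\le m\left(\frac1{r+p+1}+\binom{p+1}2\frac{r^2}n\right).$$
Hence, for fixed $r$ and $p$, the best one-shot gain over these placements tends to $r+p+1$ as $\Lambda\to\infty$.

*Proof:* See Section IV-C. ∎

## IV. Achievability Scheme and Lower Bound

### A. Achievability Scheme

Put $q=\lfloor r/(2\Delta)\rfloor$. Then $3(q+1)\ge1+r/\Delta=1/\epsilon$. We give one delivery for each term of Theorem 1 and use the better one.

*First delivery.* Let $p'=\min\{p,q\}$. Divide each $W_{f,S,\mathcal T}$ equally among the $p'$-subsets $\mathcal T'$ of $\mathcal T$, and ignore the copies held by $\mathcal T\setminus\mathcal T'$. This gives the standard placement with parameter $p'$. Apply the delivery of [8] to it. By (2), every transmission serves at least
$$(p'+1)\frac{(r/2)^t}{t!}\gtrsim r^t\min\{p,1/\epsilon\}$$
users. The total demand is $m-p'\le m$ files, so this gives the first term.

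*Second delivery.* For each $t$-set $S$, enumerate the $(p+1)$-subsets of $\Omega_S$ as $\mathcal F_{S,\ell}$, $1\le\ell\le\binom m{p+1}$. Split each mini-subfile needed by $U$ into $\binom rq$ equal pieces $W^J_{d_U,S,\mathcal T}$, $J\in\binom Uq$. For every $(t+q)$-set $Q\subseteq[\Lambda]$ and every $\ell$, send
$$\bigoplus_{S\in\binom Qt}\ \ \bigoplus_{U\in\mathcal F_{S,\ell}:\ U\supseteq Q\setminus S}W^{Q\setminus S}_{d_U,\,S,\,\mathcal F_{S,\ell}\setminus\{U\}}.$$

*Decodability.* Every needed piece occurs exactly once. Consider the term indexed by $(S,U)$. Every other $t$-subset of $Q$ meets $Q\setminus S\subseteq U$, so its terms are in the access caches of $U$. The other terms indexed by $S$ are in the private cache of $U$.

*Rate.* The rate is
$$\frac{\binom\Lambda{t+q}\binom m{p+1}}{\binom\Lambda t\binom mp\binom rq}=\frac{m-p}{(p+1)\binom{t+q}t}\cdot\frac{\binom nq}{\binom rq}.$$
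A union bound gives $\binom rq/\binom nq\ge1-q\Delta/n\ge1/2$. Also $\binom{t+q}t\ge(q+1)^t/t!\gtrsim\epsilon^{-t}$. This gives the second term and proves Theorem 1. ∎

### B. Cliques

Fix an uncoded placement. A *request* is a pair $(U,b)$ such that $U$ avoids $S(b)$ and $U\notin\mathcal T(b)$. For requests $(U_i,b_i)$, write $S_i=S(b_i)$ and $\mathcal T_i=\mathcal T(b_i)$. They form a *clique* if
$$U_i\cap S_j\neq\emptyset\quad\text{or}\quad U_i\in\mathcal T_j\qquad\text{for all } i\ne j.$$
In particular, the users of a clique are distinct.

**Claim 1.** Give the requests nonnegative weights $w$ whose sum over every clique is at most 1. Then every one-shot delivery has $R\ge\frac1{NB}\sum w(U,b)$.

*Proof:* Fix distinct demands, and suppose that $U$ decodes $b$ from the broadcast bit $z$. For fixed cache contents, $b$ takes both values and is a function of $z$. So $z$ is the XOR of $b$ and a function of the cache contents of $U$. Flipping $b$ therefore always changes $z$, while flipping another bit that $U$ lacks never does.

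It follows that the requests decoded from $z$ form a clique. Thus the requests made under these demands have total weight at most $RB$. Under uniformly random distinct demands, each request is made with probability $1/N$. Taking expectations proves the claim. ∎

### C. The Exact Limit

**Example 1.** Let $r=2$ and $t=p=1$. The XOR
$$W_{d_{12},3,45}\oplus W_{d_{13},2,45}\oplus W_{d_{23},1,45}\oplus W_{d_{45},3,12}$$
serves $r+p+1=4$ users. Its first three terms form a transmission of [7]. The fourth can be added because user 45 stores the first three, user 12 stores the fourth, and users 13 and 23 read access cache 3.

*Proof of Theorem 4:* We begin with achievability. Call a triple $(U,s,\mathcal T)$ with $\mathcal T\in\binom{\Omega_{\{s\}}}{p}$ and $U\in\Omega_{\{s\}}\setminus\mathcal T$ *generic* if its $p+1$ users are pairwise disjoint. By a union bound, at most a fraction $\binom{p+1}2r^2/n$ of the triples are not generic. Send their mini-subfiles uncoded.

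Given a generic triple $(U_0,s_0,\{U_1,\dots,U_p\})$, put $\mathcal F=\{U_0,\dots,U_p\}$ and $Q=U_0\cup\{s_0\}$. The following $r+p+1$ triples are generic and form a clique:
$$(U_i,\ s_0,\ \mathcal F\setminus\{U_i\})\quad(0\le i\le p),\qquad (Q\setminus\{s\},\ s,\ \{U_1,\dots,U_p\})\quad(s\in U_0).$$
The permutations of $[\Lambda]$ act transitively on the generic triples. So the $\Lambda!$ images of this clique contain each generic triple equally often. Split the mini-subfiles into that many pieces and send one XOR for each image. This gives the upper bound on the rate.

For the converse, give $(U,b)$ the weight $1/(r+1+|\mathcal T(b)|)$ if $U$ avoids every member of $\mathcal T(b)$, and weight 0 otherwise. Consider a clique of requests of positive weight. Write $S_j=\{s_j\}$, and fix $i$.

At most $|\mathcal T_i|+1$ users of the clique avoid $s_i$. Suppose that $c$ users contain it. They intersect pairwise, so none is on the list of another's request. Each of them therefore contains the elements $s_j$ of the other $c-1$, but not its own. These elements are thus distinct and different from $s_i$, so $c\le r$. The clique has at most $r+1+|\mathcal T_i|$ members for every $i$, and so its weight is at most 1.

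A random user avoiding $S(b)$ meets a given $r$-set with probability at most $r^2/n$. So the requests for $b$ have total weight at least $mf(|\mathcal T(b)|)$, where
$$f(x)=\frac{1-xr^2/n}{r+1+x}.$$
This function is convex and decreasing for $x\ge0$. Claim 1 and Jensen's inequality give $R\ge mf(p)$. ∎

### D. Reduction to Bounded Lists

We now turn to Theorems 2 and 3. For an arbitrary uncoded placement, suppose first that $p>m/(8(t+1))$. The function $s\mapsto\binom{\Lambda-s}r$ is convex and nonincreasing on $\{0,\dots,\Lambda\}$. Hence there are at least $(m-p)NB$ requests. Claim 1 with weights $1/K$ gives
$$m/R\le2K\lesssim p\,\epsilon^{-t}.$$
By (1), this implies Theorem 2(a), (c). It also implies Theorem 3, where $\epsilon\ge1/2$.

Otherwise, put $\tau=2(t+1)p\le m/4$. *Keep* the bits with $|S(b)|\le t$ and $|\mathcal T(b)|\le\tau$. By Markov's inequality, the fraction kept is at least
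$$1-\frac t{t+1}-\frac1{2(t+1)}=\frac1{2(t+1)}.$$
For each kept bit, enlarge $S(b)$ to exactly $t$ elements and delete from the list the users that meet it. This only adds side information. Every remaining request was a request before, and a clique of remaining requests is still a clique.

For Theorem 2(b), which concerns the standard placement, we simply keep all bits and put $\tau=p$.

We will *mark* some requests for kept bits. Every clique of marked requests has the following property:
$$\text{each } S_j \text{ is avoided by at most } \tau+1 \text{ users of the clique.}\tag{4}$$
For $0\le u\le t$, let $\Gamma_u$ be the largest size of a marked clique whose sets $S_i$ have at least $t-u$ common elements. Each of our markings will contain at least $mNB/(8(t+1))$ requests. Giving them weight $1/\Gamma_t$ in Claim 1 yields
$$m/R\le8(t+1)\,\Gamma_t.\tag{5}$$

**Claim 2.** For any marking, $\Gamma_0\le\tau+1$ and $\Gamma_u\le r\,\Gamma_{u-1}+\tau+1$ for $1\le u\le t$.

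*Proof:* The first bound follows from (4). For the second, take a marked clique of size $G$ whose sets $S_j$ share $t-u$ elements. By (4) and averaging, some user $U_i$ avoids $S_j$ for at most $\tau+1$ indices $j$. So some element of $U_i$ lies in $S_j$ for at least $(G-\tau-1)/r$ indices. It is not one of the shared elements, because $U_i$ avoids $S_i$. Hence $(G-\tau-1)/r\le\Gamma_{u-1}$. ∎

Marking all requests for kept bits gives $\Gamma_t\le(t+1)r^t(\tau+1)$. With (5), this proves Theorem 2(a).

### E. Predicting a User from a List

The stronger bounds come from marking only the requests whose user is hard to predict from the list.

Fix $X\subseteq[\Lambda]$ and $0<\rho<1$. Put $\Omega=\binom Xr$ and $\mu=\ln(1/\rho)$. A *test* of size $\sigma\ge1$ is a family $h$ of $\sigma$ disjoint subsets of $X$, each of which meets a uniformly random $U\in\Omega$ with probability at most $\rho$.

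Let $a_h(U)$ be the number of members of $h$ that $U$ avoids. We say that $U$ *passes* $h$ if $a_h(U)\le(1-\rho)\sigma/8$. Define
$$\phi_h(U)=e^{\sigma\mu/2}(\rho/2)^{a_h(U)}.$$

**Claim 3.** The mean of $\phi_h$ on $\Omega$ is at most 1. If $U$ passes $h$, then $\phi_h(U)\ge e^{\sigma\mu/4}$.

*Proof:* By negative association and $1-\rho\le\mu$,
$$\mathbb E(\rho/2)^{a_h(U)}\le\Big(\rho+(1-\rho)\frac\rho2\Big)^\sigma\le(\rho e^{\mu/2})^\sigma=e^{-\sigma\mu/2}.$$
If $U$ passes, then
$$\ln\phi_h(U)\ge\frac{\sigma\mu}2-\frac{(1-\rho)\sigma}8(\mu+\ln2)\ge\frac{\sigma\mu}4.\qquad∎$$

Fix a collection of tests with weights $\pi(h)>0$ of sum at most 1. For $\mathcal A\subseteq\Omega$, put
$$Z(\mathcal A)=\sum_h\pi(h)\prod_{U\in\mathcal A}\phi_h(U).$$
A *group* is a clique in which each user is on the list of every other request. It passes $h$ if all its users do.

**Claim 4 (Arbitrary lists).** Let $\tau\le m/4$ and $\theta=2|\Omega|/m$. For each kept bit $b$ with $[\Lambda]\setminus S(b)\subseteq X$, one can mark at least $m/4$ requests so that the following holds. If a group of $\gamma$ of these marked requests passes a test $h$ of size $\sigma$ in the collection, then for every integer $1\le k\le\gamma$,
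$$\frac{\sigma\mu}4\le\frac1k\ln\frac1{\pi(h)}+\ln(2\theta)+\frac{k-1}2\ln\frac{2e\tau}\gamma.\tag{6}$$

*Proof:* For a list $\mathcal T$ and $U\in\Omega\setminus\mathcal T$, define the score
$$\Psi_{\mathcal T}(U)=\sum_{j=0}^{|\mathcal T|}\frac{2^{-j-1}}{\binom\tau j}\sum_{\mathcal A\in\binom{\mathcal T}j}\frac{Z(\mathcal A\cup\{U\})}{Z(\mathcal A)}.$$
By Claim 3, $\sum_{U\in\Omega\setminus\mathcal T}Z(\mathcal A\cup\{U\})\le|\Omega|Z(\mathcal A)$. The scores therefore sum to at most $|\Omega|$, and at most $m/2$ of them exceed $\theta$. Mark the request $(U,b)$ if $\Psi_{\mathcal T(b)}(U)\le\theta$. This marks at least $m-\tau-m/2\ge m/4$ requests for $b$.

Put the users of the group in a uniformly random order $U_1,\dots,U_\gamma$, and let $Z_j=Z(\{U_1,\dots,U_j\})$. Given $U_{j+1}$, its predecessors form a uniform $j$-subset of the other $\gamma-1$ users. All these users are on the list of its request, which is marked. Hence, for $0\le j\le\gamma-1$,
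$$\mathbb E\,\frac{Z_{j+1}}{Z_j}\le2^{j+1}\theta\,\frac{\binom\tau j}{\binom{\gamma-1}j}\le2\theta\Big(\frac{2e\tau}\gamma\Big)^j.$$
For $j\ge1$, the last step uses
$$(\gamma-1)\cdots(\gamma-j)\ge((\gamma-1)!)^{j/(\gamma-1)}\ge(\gamma/e)^j.$$
Apply Jensen's inequality to the logarithm and sum over $j<k$. Since $Z_0\le1$,
$$\mathbb E\ln Z_k\le k\ln(2\theta)+\binom k2\ln\frac{2e\tau}\gamma.$$
But $Z_k\ge\pi(h)e^{k\sigma\mu/4}$ by Claim 3. This gives (6). ∎

**Claim 5 (Standard placement).** Use the standard placement, and let $X=[\Lambda]\setminus S$ for a $t$-set $S$. One can mark at least half of the requests with $S(b)=S$ so that the following holds. If a group of $\gamma$ of them passes a test $h$ of size $\sigma$ in the collection, then
$$\frac{\sigma\mu}4\le\frac1\gamma\ln\frac1{\pi(h)}+\ln\frac{4e(p+1)}\gamma.\tag{7}$$

*Proof:* For $\mathcal F\in\binom\Omega{p+1}$, define
$$\Phi(\mathcal F)=\sum_{j=1}^{p+1}\frac{2^{-j}}{\binom{p+1}j}\sum_{\mathcal A\in\binom{\mathcal F}j}Z(\mathcal A).$$
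For a uniformly random request with $S(b)=S$, the family $\mathcal F=\mathcal T(b)\cup\{U\}$ is uniform. Claim 3 and Maclaurin's inequality give $\mathbb E\Phi(\mathcal F)\le1$. Mark the requests with $\Phi(\mathcal F)\le2$. These are at least half of them.

The set $\mathcal G$ of users of a group lies in the family $\mathcal F$ of any one of its requests. Therefore
$$\pi(h)e^{\gamma\sigma\mu/4}\le Z(\mathcal G)\le2^{\gamma+1}\binom{p+1}\gamma\le\Big(\frac{4e(p+1)}\gamma\Big)^\gamma.$$
Taking logarithms gives (7). ∎

### F. The Threshold Bounds

*Proof of Theorem 2(b), (c):* For each $t$-set $S$, apply Section IV-E with $X=[\Lambda]\setminus S$ and $\rho=r/n$. Then $1-\rho=\epsilon$, $\mu=\lambda$ and $\theta=2$. The tests are the nonempty sets $Q\subseteq X$, regarded as families of singletons, with weights
$$\pi(Q)=2^{-|Q|}\Big/\binom n{|Q|}.$$
Mark the requests by Claim 5 for part (b), and by Claim 4 for part (c). Claim 2 gives $\Gamma_t\lesssim r^{t-1}(\Gamma_1+p)$. By (5), it remains to bound $\Gamma_1$.

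*Step 1: Finding a group that passes a test.* Take a marked clique of size $G$ with $S_i=S'\cup\{s_i\}$, where $|S'|=t-1$. We may assume $G>16(\tau+1)/\epsilon$, since otherwise $G\lesssim p/\epsilon$.

Let $Q_0$ be the set of the elements $s_i$, and write $|Q_0|=\sigma+1$. All users of the clique avoid $S'$. By (4), each element of $Q_0$ is therefore missed by at most $\tau+1$ of them. Each user misses its own $s_i$, so
$$G\le(\sigma+1)(\tau+1).\tag{8}$$
In particular, $\sigma\ge16$.

On average, a user misses fewer than $\epsilon(\sigma+1)/16$ elements of $Q_0$. So at least $G/2$ users miss at most $\epsilon(\sigma+1)/8$ elements. Among their requests, let $s$ be the most frequent value of $s_i$, and let $\gamma$ be its frequency. Then
$$G\le2(\sigma+1)\gamma\le4\sigma\gamma.\tag{9}$$
These $\gamma$ requests have the same set $S'\cup\{s\}$, so they form a group. Their users all miss $s$, so each misses at most $\epsilon\sigma/8$ elements of $Q=Q_0\setminus\{s\}$. Thus the group passes the test $Q$. In particular, $r\ge7\sigma/8$.

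*Step 2: Bounding the group.* Put
$$y=\ln\frac{2er}\sigma>1,\qquad k=\Big\lceil8+\frac{8y}\lambda\Big\rceil.$$
Then
$$\ln\frac1{\pi(Q)}\le\sigma\ln\frac{2en}\sigma=\sigma(\lambda+y)\le\frac{k\sigma\lambda}8.\tag{10}$$
We repeatedly use the inequality $x\ln(ea/x)\le a$ for $a,x>0$.

Suppose that $\gamma<k$. Then $\gamma\le8+8y/\lambda\le16y/\epsilon$. By (9),
$$G\le64\sigma y/\epsilon\le128r/\epsilon.$$

Suppose that $\gamma\ge k$, in part (b). By (7) and (10), $\sigma\lambda/8\le\ln(4e(p+1)/\gamma)$. By (9),
$$G\le\frac{32\gamma}\lambda\ln\frac{4e(p+1)}\gamma\le\frac{128(p+1)}\epsilon.$$
Hence $\Gamma_1\lesssim(r+p)/\epsilon$, which proves (b).

Suppose that $\gamma\ge k$, in part (c). Put $L=\ln(2e\tau/\gamma)$. Since $\gamma\le\tau+1$, we have $L\ge1$. Also $k-1\ge8$. By (6) and (10),
$$\frac{\sigma\lambda}8\le\ln4+\frac{k-1}2L\le(k-1)L.$$
Using (9) and $\gamma L\le2\tau$, we obtain
$$G\le\frac{64\tau(k-1)}\lambda\le512\,\tau\Big(\frac1\lambda+\frac y{\lambda^2}\Big).$$
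If $\sigma\ge\lambda^{-2}$, then $y\le\ln(2e\lambda^2r)\le4\ln(2+\lambda^2r)$. If $\sigma<\lambda^{-2}$, then (8) directly gives $G\le2(\tau+1)/\lambda^2$. Combining the cases,
$$\Gamma_1\lesssim\frac{r+p}\epsilon+\frac{p\ln(2+\lambda^2r)}{\lambda^2},$$
which proves (c). ∎

### G. The Additive Bound

*Proof of Theorem 3:* Apply Claim 4 with $X=[\Lambda]$ and $\rho=1-m/K$, the probability that a random user meets a given $t$-set. Since $\epsilon\ge1/2$, (1) gives $1-\rho\ge2^{-t}$ and $\theta\le2^{t+1}$. Also $\rho\le tr/\Lambda$, so
$$\mu\ge\max\{2^{-t},\ \ln(\Lambda/r)-\ln t\}\gtrsim\ln(\Lambda/r).$$

The tests are the nonempty families of disjoint nonempty sets of size at most $t$. There are at most $\Lambda^{t\sigma}$ tests of size $\sigma$, and we give each the weight $(2\Lambda^t)^{-\sigma}$. Put
$$D=\ln(2\Lambda^t),\qquad k=\lceil8D/\mu\rceil\lesssim\kappa.$$
We show that, for $1\le u\le t$,
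$$\Gamma_u\le\max\{2^{t+4}(\tau+1),\ \ 2e(r+1)^uk,\ \ 2tk^2\,\Gamma_{u-1}\}.\tag{11}$$

Take a marked clique whose size $G$ exceeds the first two terms. Write $S_i=S'\cup Y_i$, where $|S'|=t-u$ and $|Y_i|=u$. Let $h$ be a maximal family of disjoint sets among the $Y_i$, and let $\sigma$ be its size. Its union has at most $t\sigma$ elements and meets every $Y_i$. Hence $G\le t\sigma\,\Gamma_{u-1}$, and it suffices to prove $\sigma\le2k^2$.

All users of the clique avoid $S'$. By (4), the average of $a_h(U_i)$ is at most $\sigma(\tau+1)/G\le(1-\rho)\sigma/16$. So at least $G/2$ users pass $h$.

Form a random set $V\subseteq[\Lambda]$ by including each element independently with probability $1/(r+1)$. Among the requests whose users pass $h$, retain those with $Y_i\subseteq V$ and $U_i\cap V=\emptyset$. Each is retained with probability at least $(r+1)^{-u}/e$. Every retained user avoids every retained set $S_j$, so the retained requests form a group. Thus some group passing $h$ has size
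$$\gamma\ge\frac G{2e(r+1)^u}\ge k.$$

Since $G>32\tau$ and $r+1\le\Lambda$, we have $\ln(2e\tau/\gamma)\le D$. Also $\ln(2\theta)\le2D$, and $\frac1k\ln\frac1{\pi(h)}=\sigma D/k\le\sigma\mu/8$. Now (6) gives
$$\frac{\sigma\mu}8\le2D+\frac{k-1}2D\le2kD.$$
Hence $\sigma\le2k^2$, which proves (11).

Iterating (11) from $\Gamma_0\le\tau+1$ gives
$$\Gamma_t\lesssim\kappa^{2t}p+\max_{1\le u\le t}\kappa^{2(t-u)+1}r^u.$$
Finally, $\kappa=1+\ln r/\ln(\Lambda/r)\le1+\log_2r$, so $\kappa^2\lesssim r$. The maximum is therefore $\lesssim\kappa r^t$, and (5) completes the proof. ∎

## V. Numerical Comparisons

Take $\Lambda=1001$, $r=2$ and $t=p=1$, with the standard placement. The rates below are rounded down.

| Result | Type | Rate |
|---|---|---:|
| Scheme of [7, Theorem 2] | achievable, one-shot | 166,333 |
| Theorem 4 | achievable, one-shot | 126,873 |
| Theorem 4 | lower bound, one-shot | 124,375 |
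| Alpha bound [8, Theorem 4] | lower bound, not restricted to one-shot | 747 |

The alpha bound counts a generalized independent set of requested mini-subfiles. No choice of this set yields Theorem 2. To see this, let $t=1$ and $\Lambda=2r+1$.

Such a set can be ordered so that the user of each mini-subfile lacks all later ones. Number the users by first appearance. The mini-subfiles counted for the $k$th user are then unknown to the first $k$ users. If $v\ge1$ access caches are read by none of these users, then $k\le\binom{\Lambda-v}r\le2^{1-v}m$. The fraction of a file unknown to all of them is at most $(v/\Lambda)e^{-kp/m}$. So every lower bound of this type is at most
$$\frac1\Lambda\sum_{k=1}^m\Big(1+\log_2\frac mk\Big)e^{-kp/m}=O\Big(\frac{m\ln(2p)}{pr}\Big).$$

In contrast, Corollary 2 gives $R^{\rm std}_{\rm os}=\Theta(m/r)$ for $p\le r$, and $R^*_{\rm os}=\Theta(m/r)$ for $p\le r/(2\ln(2+r))$. In these ranges, our one-shot lower bounds are larger by a factor $\Omega(p/\ln(2p))$.

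## VI. Conclusions

For fixed $t_a$ and one-shot delivery, the intersection class marks, in order of magnitude, the end of the range in which the access and private gains multiply. We proved this for the standard placement when $r,\Delta\to\infty$, and over all uncoded placements when also $\Delta/\sqrt r\to\infty$. For $\Delta\ge r$, the gains add up to polylogarithmic factors.

Our proofs do not settle the threshold for arbitrary uncoded placements when $\Delta\to\infty$ with $\Delta=O(\sqrt r)$. Nor do they show whether the logarithmic factors in Theorems 2(c) and 3 are needed. The converses do not apply to coded placement, or to deliveries in which a user combines several transmissions to decode a bit.
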